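\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Certainty Equivalence Is Nearly Optimal for Distributed Online Optimization with Shared Latent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ agents that track the minimizer of their average cost, which depends on independent latent parameters with shared dynamics. Each agent sees a noisy gradient only at the decision it takes, so the optimal policy solves a dual control problem. We prove that simply minimizing the forecast cost is within a constant factor of optimal for one agent, and within a factor $1+O(1/m)$ for $m$ agents. The factor does not depend on the horizon, the dimensions, or the dynamics. The parameters are bounded, but no excitation, observability, mixing, or linearity is assumed. When the dynamics are one of $K$ candidates, a distributed algorithm that never explores keeps this factor and, for zero-mean parameters, pays an additional $O(\log K\log T/m)$ over $T$ steps. No algorithm does substantially better: for $T/m\le K\le 2^T$, the minimax regret is of order $T/m^2+\log K/m$, up to a factor $\log T$ in the second term.
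\end{abstract}

\section{Introduction}

Time-varying optimization seeks decisions that follow the minimizer of a changing cost \cite{survey}, and a model of the change can greatly improve tracking \cite{BCZ,VSB}. Tripathi and Raissi \cite{TR} propose that a network learn this model cooperatively from noisy gradients. Their agents query designed, persistently exciting points, identify the shared dynamics, and minimize the forecast cost. This leaves open whether exploration is needed, and how far minimizing a forecast is from the best that the network can do. The difficulty is that what a gradient reveals depends on where it is taken. Even for known dynamics, the optimal policy is a dual controller \cite{Feld}, which trades present cost against information and in general has no usable description.

In this paper we compare with that policy without describing it. Our main result, Theorem~\ref{thm:sep}, shows that the certainty-equivalent policy, which minimizes the forecast cost, is within a factor $1+O(1/m)$ of the best centralized policy. The same tools determine the optimal cost up to a constant factor (Theorem~\ref{thm:info}). We then give a distributed algorithm that learns the dynamics from its own decisions, at a cost logarithmic in the number of candidate models (Theorem~\ref{thm:learn}). Finally, we show that the remaining relative gap of order $1/m$ is unavoidable, even for algorithms that explore and even for linear dynamics (Theorem~\ref{thm:lower}).

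\paragraph{Related work.}
The closest work is \cite{TR} and its single-agent predecessor \cite{TPR}. The bounds of \cite{TR} require stable dynamics and exciting queries, contain a bias that does not vanish with more data, and are not relative to an optimal policy. Certainty equivalence is optimal in linear-quadratic problems without a dual effect \cite{BT}. It is suboptimal under action-dependent observations \cite{Sattar}, and the resulting gaps are studied in \cite{MZ,WJH}. The general upper bounds on the gap in \cite{Boz} are additive and scale with the accumulated estimation error. Online methods with dynamical models \cite{HW,SJ} bound regret by the deviation of a comparator from the model, and the regret bound of \cite{Hwang} for latent linear dynamics is against open-loop sequences. We know of no published multiplicative, horizon-free comparison with the optimal feedback policy for our problem, even for $m=1$.

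Several ingredients are borrowed. Raginsky and Rakhlin \cite{RR} showed that noisy gradients near a minimizer carry little information. Bounding regret by information and by rate--distortion functions follows \cite{RVR,MR}. That interaction preserves independence is standard in communication complexity \cite{BJKS}. Our weights use a quadratic surrogate as in \cite{vEK}, and the exponent $2/3$ in our lower bound arises as in partial monitoring \cite{Bartok}. The main new step is to couple two policies through strongly correlated measurement noise, so that the data of one reveal little beyond the data of the other.

We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{z}_S^2:=z^\top Sz$, and $(z)_+:=\max\{z,0\}$. Relative entropy $\KL$ and mutual information $I(\cdot\,;\cdot)$ are in nats. Sums over $i$ run over the agents, and sums over $t$ run over $0,\dots,T-1$ unless stated otherwise.

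\section{Problem setup}

As in \cite{TR}, but normalized by $m$, agents on a graph $\mc G$ track the minimizer $x^*(t)\in\R^n$ of
\begin{equation}\label{eq:cost}
F_t(x):=F(x,\theta(t)),\qquad F(x,\theta):=\frac1m\sum_i f_i(x,\theta_i),\qquad f_i(x,\theta_i):=f_i^0(x)+g_i(x)^\top\theta_i .
\end{equation}
The functions $f_i^0$ and $g_i:\R^n\to\R^p$ are known and twice continuously differentiable. Let $F_t^*:=F_t(x^*(t))$. A \emph{model} is a law of the latent trajectories $\theta_i=(\theta_i(t))_{t<T}$, $i=1,\dots,m$. The main example is
\begin{equation}\label{eq:dyn}
\theta_i(t+1)=A\theta_i(t)+w_i(t),
\end{equation}
but we allow nonlinear and non-Markov models.

\paragraph{Data collection:}
At time $t$, agent $i$ takes a decision $x_i(t)$. If $t<N$, it then receives
\begin{equation}\label{eq:oracle}
y_i(t)=\nabla f_i^0(x_i(t))+C_i(x_i(t))\theta_i(t)+v_i(t),\qquad C_i:=\partial g_i^\top/\partial x\in\R^{n\times p}.
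\end{equation}
There are no measurements in the last $H:=T-N\ge0$ steps. The results quoted in the abstract and introduction are for $H=0$. Unlike \cite{TR}, we allow no separate exploration points: every query is a decision and is charged as one.

A \emph{policy} $\pi$ chooses all the $x_i(t)$ from the information $\F_t$, which consists of an independent random seed and the measurements of all agents before time $t$. It is a \emph{consensus policy} if all agents take the same decision $x(t)$. Its tracking cost and the optimal cost are
\[
J(\pi):=\frac1m\sum_{t,i}\E\big[F_t(x_i(t))-F_t^*\big],\qquad J^*:=\inf_\pi J(\pi).
\]
Thus the benchmark $J^*$ knows the model, pools all data, and may send different agents to probe different points. We assume:
\begin{itemize}
\item[(A1)] There are compact convex sets $\Theta_i\ni0$ such that $\mu I\preceq\nabla_x^2F(x,\theta)\preceq LI$ for all $x$ and all $\theta\in\prod_i\Theta_i$, where $\mu>0$.
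\item[(A2)] There are $G>0$ and $\ell\ge0$ with $\norm{C_i(x)\theta_i}\le G$ and $\norm{(C_i(x)-C_i(x'))\theta_i}\le\ell\norm{x-x'}$ for all $x,x'$ and $\theta_i\in\Theta_i$.
\item[(A3)] $\theta_i(t)\in\Theta_i$ for all $t$. The trajectories $\theta_1,\dots,\theta_m$ and the noises $v_i(t)\sim\mc N(0,R_i)$ are mutually independent. The $R_i$ are known, and $\sigma^2I\preceq R_i\preceq\bar\sigma^2I$ with $\sigma>0$.
\item[(A4)] $\mc G$ is connected.
\end{itemize}

Assumption (A1) restricts the parameters because a Hessian bound for all $\theta_i\in\R^p$ would force $g_i$ to be affine, which removes the dual effect. Gaussian parameters are treated in Proposition~\ref{prop:gauss}. By (A1),
\begin{gather}
F_t(x)-F_t(x')\le\ip{\nabla F_t(x)}{x-x'}-\tfrac\mu2\norm{x-x'}^2,\label{eq:sc}\\
2\mu\,(F_t(x)-F_t^*)\le\norm{\nabla F_t(x)}^2\le2L\,(F_t(x)-F_t^*).\label{eq:smooth}
\end{gather}
The minimizer $x^0$ of $F(\cdot,0)$ satisfies $\norm{x^*(t)-x^0}\le G/\mu$. At the minimizer of $F(\cdot,\E\theta(t))$, the gradient of $F_t$ is an average of $m$ independent zero-mean vectors, so \eqref{eq:smooth} gives
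\begin{equation}\label{eq:trivial}
J^*\le TG^2/(2\mu m).
\end{equation}
We call a model \emph{centered} if $\E[C_i(x^0)\theta_i(t)]=0$ for all $i,t$, as for zero-mean parameters. Finally, let
\[
\kappa:=\frac L\mu,\qquad\lambda:=\frac\ell\mu,\qquad\kappa_m:=\kappa+\frac{\lambda^2}m,\qquad s^2:=\bar\sigma^2+(1+H)G^2,\qquad\beta:=\frac{s^2}{\sigma^2}.
\]

\section{Cooperative forecasting and tracking}

The agents are given a set $\mc M$ of $K$ candidate models that satisfy (A3). At each time they forecast their own parameters under every candidate, minimize each forecast cost over the network, and play a weighted average of the minimizers. Set $G_0:=G$, or $G_0:=2G\sqrt{\log(eT)/m}$ if all candidates are centered, and
\[
\rho:=G_0/\mu,\qquad\mc D:=\{x:\norm{x-x^0}\le\rho\},\qquad\eta:=\frac{\mu}{8L^2\rho^2+\bar\sigma^2/m}.
\]

\paragraph{Step 1 (Local forecasts):}
Under any policy, the past decisions are functions of the data. Once the data are fixed, the likelihood of the trajectories is therefore proportional to $\prod_i\Lambda_{i,t}(\theta_i)$, where
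\begin{equation}\label{eq:lik}
\Lambda_{i,t}(\theta_i):=\exp\Big(-\frac12\sum_{t'<\min\{t,N\}}\norm{y_i(t')-\nabla_xf_i(x_i(t'),\theta_i(t'))}^2_{R_i^{-1}}\Big).
\end{equation}
Hence \emph{the trajectories remain independent given $\F_t$}. In particular, agent $i$ obtains $\hat\theta_i^M(t):=\E_M[\theta_i(t)\mid\F_t]\in\Theta_i$ from its own data, by reweighting its prior under $M\in\mc M$ with \eqref{eq:lik}.

\paragraph{Step 2 (Network optimization):}
For each $M$, the agents run $\lceil\kappa\log T\rceil$ gradient steps of size $1/L$ on $F(\cdot,\hat\theta^M(t))$, starting from $x^0$. They project the result onto $\mc D$ and call it $z^M(t)$. Each step needs one network average. A spanning tree delivers it exactly in at most $2\operatorname{diam}(\mc G)$ rounds of messages between neighbors.

\paragraph{Step 3 (Cooperative weighting):}
Let $W_0^M:=1/K$ and $\bar y(t):=\frac1m\sum_iy_i(t)$. All agents play $x(t)$ and update the weights by
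\begin{equation}\label{eq:weights}
x(t):=\frac{\sum_MW_t^Mz^M(t)}{\sum_MW_t^M},\qquad
W_{t+1}^M:=W_t^M\exp\Big(\eta\ip{\bar y(t)}{x(t)-z^M(t)}-\frac{\eta\mu}2\norm{x(t)-z^M(t)}^2\Big).
\end{equation}

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Algorithm 1:} Cooperative tracking without exploration.\\
For $t=0,\dots,T-1$:\\
\hspace*{1em}1. Agent $i$ computes $\hat\theta_i^M(t)$ for all $M\in\mc M$.\\
\hspace*{1em}2. The network computes all $z^M(t)$ and plays $x(t)$ from \eqref{eq:weights}.\\
\hspace*{1em}3. If $t<N$, it averages the $y_i(t)$ and updates the weights. Otherwise the weights stay fixed.}}
\end{center}

\section{Main results}

For a consensus policy, define the predictable part of its gradients,
\[
B(\pi):=\sum_t\E\big\lVert\E[\nabla F_t(x(t))\mid\F_t]\big\rVert^2 .
\]
The \emph{certainty-equivalent} policy $\pi^{\rm ce}$ plays the minimizer of $F(\cdot,\E[\theta(t)\mid\F_t])$, so $B(\pi^{\rm ce})=0$. We first show that a small $B(\pi)$ makes a policy nearly optimal, and then that Algorithm~1 keeps it small. Assumptions (A1)--(A4) are in force unless stated otherwise. The proofs are in Appendix~\ref{sec:supp}.

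\subsection{Information and certainty equivalence}

The first lemma says that informative measurements are expensive. Local gradients need not vanish at $x^*(t)$, but their unpredictable parts are conditionally independent and cannot cancel in the average.

\begin{lemma}[Cost of information]\label{lem:cost}
Let $\pi$ be any policy. Let $\F_t^+\supseteq\F_t$ be $\sigma$-fields given which the trajectories are independent, and let $a_i(t):=C_i(x_i(t))\theta_i(t)$. Then
\[
\frac1{m^2}\sum_{t,i}\E\big\lVert a_i(t)-\E[a_i(t)\mid\F_t^+]\big\rVert^2\le2\mu\kappa_mJ(\pi).
\]
\end{lemma}

The second lemma says that extra data barely help to predict the gradients of a policy if they can almost be simulated from its own measurements.

\begin{lemma}[Value of information]\label{lem:value}
Let $\pi$ be a deterministic consensus policy with measurements $y$. Let $u(-1),\dots,u(N-1)$ be extra data that $\pi$ does not use, let $P$ be the law of $(\theta,y,u)$, and let $\F_t^+$ be generated by $(y(t'),u(t'))_{t'<t}$. Suppose that, for each $t$, the noise $v(t)$ is independent of $(\theta,\F_t^+)$ and the trajectories are independent given $\F_t^+$.

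Let $Q$ be obtained by drawing $(\theta,y)$ as under $P$, and then drawing each $u(t)$ in turn from a kernel that depends only on $(y(t'),u(t'))_{t'<t}$. Then
\[
\sum_t\E\big\lVert\E[\nabla F_t(x(t))\mid\F_t^+]\big\rVert^2\le B(\pi)+\frac{2s^2}{m^2}\KL(P\Vert Q).
\]
\end{lemma}

We take the extra data from a competing policy whose measurement noise has correlation $1-\Theta(1/m)$ with ours. The relative entropy then has two parts. Lemma~\ref{lem:cost} charges one of them to a fraction $O(1/m)$ of the competitor's cost. The other is proportional to the squared distance between the two decisions, and strong convexity absorbs it.

\begin{theorem}[Near-optimality of certainty equivalence]\label{thm:sep}
For every model and every consensus policy $\pi$,
\begin{equation}\label{eq:sep}
J(\pi)\le(1+\gamma_m)J^*+\frac{B(\pi)}\mu,\qquad\gamma_m:=\frac{8\beta^2\lambda^2\kappa_m}{m+4\beta\lambda^2}.
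\end{equation}
In particular, $J(\pi^{\rm ce})\le(1+\gamma_m)J^*$.
\end{theorem}

The constant $\gamma_m$ is $O(1/m)$, never exceeds $2\beta\kappa_m$, and vanishes for affine $g_i$. It does not depend on $N$, $n$, $p$, or the model. Because the bound is multiplicative, it remains informative when $J^*$ grows only like $\log T$. It extends to Gaussian parameters, for which the forecasts under \eqref{eq:dyn} are local Kalman filters.

\begin{proposition}[Gaussian parameters]\label{prop:gauss}
Replace (A1), (A2), and the constraint $\theta_i(t)\in\Theta_i$ by the following conditions: the trajectories are Gaussian with $\operatorname{tr}\operatorname{Cov}\theta_i(t)\le1$; each $C_i$ is $\ell$-Lipschitz with $\norm{C_i(x)}\le G$; and $2\mu I\preceq\nabla_x^2F(x,0)\preceq\frac L2I$. Let $\tau_t:=\frac1m\sum_i\norm{\theta_i(t)}$. Then \eqref{eq:sep} holds with the additional term
\[
\frac{(2+3\gamma_m)G^2}{\mu}\sum_t\E\big[\tau_t^2\,\mathbf 1\{\ell\tau_t>\mu\}\big].
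\]
\end{proposition}

For zero-mean parameters and $\ell\le\mu/2$, Gaussian concentration gives $\mathbb P(\tau_t>1+z)\le e^{-mz^2/2}$, so the sum is at most $8Te^{-m/2}$.

The two lemmas also identify $J^*$. A \emph{transcript} is a random variable $U$ whose conditional density given $\theta$ has the form $\prod_iq_i(U,\theta_i)$. An example is the record of a conversation among agents who each know their own entire trajectory in advance. Define the rate--distortion value
\[
\mc I:=\inf_{U,\,z_t(\cdot)}\Big\{\sum_t\E\big[F_t(z_t(U))-F_t^*\big]+\frac{s^2}{\mu m^2}I(\theta;U)\Big\}.
\]

\begin{theorem}[Optimal cost]\label{thm:info}
We have $\mc I/(1+\beta\kappa_m)\le J^*\le J(\pi^{\rm ce})\le\mc I$. If $\norm{C_i(x)}\le\Gamma$ for all $i,x$, and $\Sigma_i$ is the covariance of the trajectory $\theta_i\in\R^{pT}$, then
\begin{equation}\label{eq:logdet}
\mc I\le\frac{s^2}{\mu m^2}\sum_i\log\det\big(I+\Gamma^2\Sigma_i/s^2\big).
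\end{equation}
\end{theorem}

The definition of $\mc I$ involves neither causality nor query points. The cost is set by the information needed to describe the path of the minimizer, whether or not the parameters can be identified.

\subsection{Learning the dynamics}

\begin{theorem}[Tracking with unknown dynamics]\label{thm:learn}
Whichever model in $\mc M$ is true, Algorithm~1 satisfies
\[
J\le(1+\gamma_m)J^*+\frac{2\kappa}\mu\Big(8\kappa^2G_0^2+\frac{\bar\sigma^2}m\Big)(1+H+\log K).
\]
\end{theorem}

For $H=0$ the last term is $O(\log(eK))$ in general, and $O(\log(eK)\log(eT)/m)$ for centered candidates. Continuous families are handled by discretization. In \eqref{eq:dyn}, write $\theta_i(0)=D_i^0\omega_i(-1)$ and $w_i(t)=D_i\omega_i(t)$, where the $\omega_i(t)$ are independent, have known laws, and satisfy $\norm{\omega_i(t)}\le1$.

\begin{corollary}[Unknown linear dynamics]\label{cor:lin}
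Let $H=0$. Let $\mc P$ be a family of tuples $(A,(D_i^0,D_i)_i)$ that satisfy (A3) and differ only in $d\ge1$ given entries. Suppose that $a\ge1$ bounds $\norm{A^t}$ for $t\le T$, $\norm{D_i^0}$, $\norm{D_i}$, $\norm{C_i(x)}$, and the norms of the points of $\Theta_i$. Then Algorithm~1 with a suitable finite $\mc M\subseteq\mc P$ satisfies, for every member of $\mc P$,
\[
J\le(1+\gamma_m)J^*+C\,d\log(2amT)\cdot
\begin{cases}\log(eT)/m&\text{if all members are centered,}\\1&\text{otherwise.}\end{cases}
\]
Here $C$ depends only on $\mu,L,\ell,G,\sigma,\bar\sigma$.
\end{corollary}

If only $A$ is unknown, then $d=p^2$. The matrix $A$ may be singular or have eigenvalues on the unit circle, and the $C_i$ may have any rank.

\subsection{Lower bound}

One might hope that exploration removes the factor $1+\gamma_m$ at a modest price. To test this, fix $H=0$, $\mu=\ell=1/2$, $L=3/2$, $G=3$, and $R_i=I$. An \emph{instance} consists of dimensions, costs, sets $\Theta_i$, and a set $\mc M$ of at most $K$ centered models that satisfy (A1)--(A3). The minimax regret is
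\[
\operatorname{Reg}(m,T,K):=\sup_{\rm instances}\ \inf_\pi\ \max_{M\in\mc M}\big(J_M(\pi)-J_M^*\big).
\]

\begin{theorem}[Minimax regret]\label{thm:lower}
There are absolute constants $c,C>0$ such that, for all $m\ge1$ and $T,K\ge3$,
\[
c\Big(\min\Big\{\frac T{m^2},\frac{K^{1/3}T^{2/3}}{m^{5/3}}\Big\}+\frac{\min\{T,\log K\}}m\Big)\le\operatorname{Reg}(m,T,K)\le C\Big(\frac T{m^2}+\frac{\log T\log K}m\Big).
\]
The upper bound is attained by Algorithm~1. The lower bound already holds for identical agents with linear dynamics \eqref{eq:dyn} in which only $A$ is unknown.
\end{theorem}

For $T/m\le K\le2^T$ the two bounds agree, up to the factor $\log T$ in the second term. Taking $K=T\to\infty$ and using \eqref{eq:trivial}, any guarantee $J\le(1+\gamma)J^*+\operatorname{polylog}(K,T)$ valid for all instances must have $\gamma\ge c/(9m)$. The hard instances have dimensions of order $K$. With just three candidates, and $n=4$, $p=5$, the factor one already costs a regret of order $T^{2/3}$ for fixed $m$.

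\section{Examples}

\subsection{An unknown exosystem}

Let $H=0$ and $\theta_i(t)=A^t\theta_i(0)$, with $A$ unknown and zero-mean initial states of known law. This includes sinusoids of unknown frequencies. Under the bounds of Corollary~\ref{cor:lin}, $\Sigma_i$ has rank at most $p$ and trace at most $a^2T$. Then \eqref{eq:logdet} gives $J^*\le\frac{s^2p}{\mu m}\log(1+a^4T/s^2)$, and Algorithm~1 achieves
\[
\sum_t\E\norm{x(t)-x^*(t)}^2\le\frac2\mu J\le\frac{C'p^2}m\log(eT)\log(2amT),
\]
where $C'$ depends on the same constants as $C$. The total squared error is polylogarithmic in $T$ and, up to a logarithm, inversely proportional to $m$, for nonquadratic costs and without excitation.

\subsection{A shared disturbance}

Theorem~\ref{thm:sep} fails if the agents share their disturbance as well as their dynamics. Let $m$ be even, $n=1$, $H=0$, $R_i=1$, and
\[
f_i(x,(u,b))=\tfrac12x^2+bx+\tfrac12(-1)^iu\,(1-\cos x).
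\]
Let $u(t)$ be independent random signs common to all agents, with $b(0)=0$ and $b(t+1)=u(t)$. All assumptions hold except independence across agents, and $x^*(t)=-b(t)$. The gradients at $x=0$ do not involve $u(t)$. So $\pi^{\rm ce}$ stays at $0$ and pays $(T-1)/2$.

Now play $x(0)=1$ and $x(t+1)=-\operatorname{sign}\big(x(t)\sum_i(-1)^iy_i(t)\big)$. The sum equals $\frac m2u(t)\sin x(t)$ plus $\mc N(0,m)$ noise. Hence $x(t+1)\ne x^*(t+1)$ with probability at most $e^{-m\sin^2(1)/8}\le e^{-m/12}$, and $J^*\le\frac12+2Te^{-m/12}$. For large $T$, the ratio $J(\pi^{\rm ce})/J^*$ is exponential in $m$.

\section{Conclusion}

When private parameters evolve independently and gradients keep arriving, exploration can lower the tracking cost only by a fraction $O(1/m)$. Learning the dynamics adds a polylogarithmic cost, and the two terms together are minimax optimal, up to a logarithm, over large model classes.

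The results have limits. Algorithm~1 runs one filter per candidate, so in Corollary~\ref{cor:lin} its computation is exponential in $d$. It also uses $O(\operatorname{diam}(\mc G)\kappa\log T)$ communication rounds per step. The bounds weaken with the outage length $H$, and we do not claim that their dependence on $H$, $\kappa$, $\lambda$, or $\beta$ is sharp. A polynomial-time learner with the same guarantee remains open.

\begin{thebibliography}{99}\small
\bibitem{BT} Y. Bar-Shalom and E. Tse. Dual effect, certainty equivalence, and separation in stochastic control. \emph{IEEE Trans. Automat. Control}, 1974.
\bibitem{Bartok} G. Bart\'ok, D. Foster, D. P\'al, A. Rakhlin, and C. Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Math. Oper. Res.}, 2014.
\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 2004.
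\bibitem{BCZ} N. Bastianello, R. Carli, and S. Zampieri. Internal model-based online optimization. \emph{IEEE Trans. Automat. Control}, 2024.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Boz} B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang. Sub-optimality bounds for certainty equivalent policies in partially observed systems. arXiv:2602.02814, 2026.
\bibitem{Feld} A. A. Feldbaum. Dual control theory I. \emph{Automation and Remote Control}, 1960.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{HW} E. Hall and R. Willett. Online convex optimization in dynamic environments. \emph{IEEE J. Sel. Topics Signal Process.}, 2015.
\bibitem{Hwang} T. Hwang, H. Choi, H. Ann, and M. Oh. Block optimism for nonstationary bandits with latent linear dynamics. arXiv:2610.00911, 2026.
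\bibitem{MZ} L. Maynard-Zhang, S. Choi, Y. Sattar, Y. Jedra, S. Dean, and M. Fazel. Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412, 2026.
\bibitem{MR} S. Min and D. Russo. An information-theoretic analysis of nonstationary bandit learning. \emph{ICML}, 2023.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem{RR} M. Raginsky and A. Rakhlin. Information-based complexity, feedback and dynamics in convex programming. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{RVR} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{Sattar} Y. Sattar, S. Choi, Y. Jedra, M. Fazel, and S. Dean. Sub-optimality of the separation principle for quadratic control from bilinear observations. arXiv:2504.11555, 2025.
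\bibitem{SJ} S. Shahrampour and A. Jadbabaie. Distributed online optimization in dynamic environments using mirror descent. \emph{IEEE Trans. Automat. Control}, 2018.
\bibitem{survey} A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. Giannakis. Time-varying convex optimization: time-structured algorithms and applications. \emph{Proc. IEEE}, 2020.
\bibitem{TPR} S. Tripathi, F. Pasqualetti, and M. Raissi. Online optimization with unknown time-varying parameters using noisy gradient measurements. arXiv:2605.22251, 2026.
\bibitem{TR} S. Tripathi and M. Raissi. Cooperative learning of shared latent dynamics for distributed online optimization. arXiv:2611.15953, 2026.
\bibitem{vEK} T. van Erven and W. Koolen. MetaGrad: multiple learning rates in online learning. \emph{NeurIPS}, 2016.
\bibitem{VSB} B. Van Scoy and G. Bianchin. Convex synthesis of first-order methods for time-varying smooth strongly convex optimization. arXiv:2604.09926, 2026.
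\bibitem{WJH} Y. Wang, Y. Ju, and H. Hjalmarsson. Dual effect and certainty equivalence revisited for a linear-Gaussian dual control problem. arXiv:2610.30034, 2026.
\end{thebibliography}

\appendix
\section{Supplementary material}\label{sec:supp}

For a random vector $Z(t)$, write $\widetilde Z(t):=Z(t)-\E[Z(t)\mid\F_t^+]$. If $J(\pi)$ or $B(\pi)$ is finite, then (A1) and (A2) make the decisions of $\pi$ square integrable. Only this case needs proof.

\paragraph{Proof of Lemma~\ref{lem:cost}:}
Let $\bar x(t):=\frac1m\sum_ix_i(t)$, and set
\[
\bar J:=\sum_t\E[F_t(\bar x(t))-F_t^*],\qquad Y:=\frac1m\sum_{t,i}\E\norm{x_i(t)-\bar x(t)}^2 .
\]
Averaging \eqref{eq:sc} with $x=\bar x(t)$ and $x'=x_i(t)$ gives $\bar J+\frac\mu2Y\le J(\pi)$.

The vectors $b_i(t):=C_i(\bar x(t))\theta_i(t)$ are independent given $\F_t^+$. Their average differs from $\nabla F_t(\bar x(t))$ by an $\F_t^+$-measurable vector. By \eqref{eq:smooth},
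\[
\frac1{m^2}\sum_{t,i}\E\norm{\widetilde b_i(t)}^2=\sum_t\E\Big\lVert\frac1m\sum_i\widetilde b_i(t)\Big\rVert^2\le\sum_t\E\norm{\nabla F_t(\bar x(t))}^2\le2L\bar J .
\]
By (A2), $m^{-2}\sum_{t,i}\E\norm{\widetilde a_i(t)-\widetilde b_i(t)}^2\le\ell^2Y/m$. The Minkowski and Cauchy--Schwarz inequalities now give
\[
\frac1{m^2}\sum_{t,i}\E\norm{\widetilde a_i(t)}^2\le\Big(\sqrt{2L\bar J}+\ell\sqrt{Y/m}\Big)^2\le\Big(2L+\frac{2\ell^2}{\mu m}\Big)\Big(\bar J+\frac\mu2Y\Big)\le2\mu\kappa_mJ(\pi).\qquad\square
\]

\paragraph{Proof of Lemma~\ref{lem:value}:}
Let $a_i(t):=C_i(x(t))\theta_i(t)$ and $d_i(t):=\E[a_i(t)\mid\F_t^+]-\E[a_i(t)\mid\F_t]$.

\emph{(i) Chain rule:} Under $Q$, the data $(u(t'))_{t'<t}$ are generated from $\F_t$ and independent randomness. Therefore $Q_{y(t)\mid\F_t^+}=P_{y(t)\mid\F_t}$ for $t<N$, and $Q_{\theta\mid\F_N^+}=P_{\theta\mid\F_N}$. Apply the chain rule in the order $u(-1),y(0),u(0),\dots,u(N-1),\theta$, and drop the nonnegative terms belonging to $u$. This gives
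\begin{equation}\label{eq:chain}
\sum_{t<N}\E k_t+\E k_N\le\KL(P\Vert Q),
\end{equation}
where $k_t:=\KL(P_{y(t)\mid\F_t^+}\Vert P_{y(t)\mid\F_t})$ for $t<N$, and $k_N:=\KL(P_{\theta\mid\F_N^+}\Vert P_{\theta\mid\F_N})$.

\emph{(ii) Change of the means:} We use the transportation lemma \cite[Lemma~4.18]{BLM}. If $\log\E_{\nu}e^{\ip h{Z-\E_\nu Z}}\le c\norm h^2/2$ for all $h$, then $\norm{\E_{\nu'}Z-\E_\nu Z}^2\le2c\,\KL(\nu'\Vert\nu)$.

Given $\F_t$, the $a_i(t)$ are independent by \eqref{eq:lik} and have norm at most $G$. By Hoeffding's lemma, the stacked vector $(a_i(t))_i$ satisfies the hypothesis with $c=G^2$, and $y(t)$ satisfies it with $c=G^2+\bar\sigma^2$. For $t<N$, the two conditional means of $y_i(t)$ differ by $d_i(t)$, so
\[
\sum_i\norm{d_i(t)}^2\le2(G^2+\bar\sigma^2)k_t .
\]
For each of the $H$ times $t\ge N$, we have $\F_t=\F_N$ and $\F_t^+=\F_N^+$, so $\sum_i\norm{d_i(t)}^2\le2G^2k_N$. With \eqref{eq:chain},
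\[
\sum_{t,i}\E\norm{d_i(t)}^2\le2s^2\KL(P\Vert Q).
\]

\emph{(iii) Orthogonality:} Fix $t$ and $i\ne j$, and let $e_i:=a_i(t)-\E[a_i(t)\mid\F_t]$. Independence given $\F_t$ yields $\E\ip{e_i}{e_j}=0$. Independence given $\F_t^+$ yields $\E\ip{e_i}{e_j}=\E\ip{d_i(t)}{d_j(t)}$. Also $\E[d_i(t)\mid\F_t]=0$. Hence the $m+1$ terms on the right of
\[
\E[\nabla F_t(x(t))\mid\F_t^+]=\E[\nabla F_t(x(t))\mid\F_t]+\frac1m\sum_id_i(t)
\]
are pairwise orthogonal in $L^2$. Summing over $t$ and using (ii) proves the lemma. $\square$

\paragraph{Proof of Theorem~\ref{thm:sep}:}
Let $\pi'$ be any policy with finite cost. By conditioning on the seeds, we may assume that $\pi$ and $\pi'$ are deterministic. We may also assume $\ell>0$, since the case $\ell=0$ follows by letting $\ell\downarrow0$.

\emph{(i) Coupling:} Let $r:=m/(m+4\beta\lambda^2)\in(0,1)$, and let $v''$ be an independent copy of the noise $v$. Run both policies on the same trajectories, $\pi$ with noise $v$ and $\pi'$ with noise
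\[
v':=rv+\sqrt{1-r^2}\,v''.
\]
Each policy sees only its own measurements. Since $v'$ has the law of $v$, both costs are unchanged. Mark the decisions and measurements of $\pi'$ with primes, and put $a_i(t):=C_i(x(t))\theta_i(t)$ and $a_i'(t):=C_i(x_i'(t))\theta_i(t)$. Let $u(-1)$ be constant, and for $0\le t<N$ let
\begin{align*}
u_i(t)&:=\big(y_i'(t)-\nabla f_i^0(x_i'(t))\big)-r\big(y_i(t)-\nabla f_i^0(x(t))\big)\\
&\phantom{:}=a_i'(t)-ra_i(t)+\sqrt{1-r^2}\,v_i''(t).
\end{align*}
By induction on $t$, $\F_t^+$ determines the past of $y'$, and hence all $x_i'(t)$. For fixed values of $(y,u)$, all decisions are fixed, and the likelihood is a product of Gaussian factors that each involve one trajectory. So the trajectories are independent given $\F_t^+$. The noise $v(t)$ is independent of $(\theta,\F_t^+)$. Thus Lemma~\ref{lem:value} applies to $\pi$, and Lemma~\ref{lem:cost} applies to $\pi'$.

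\emph{(ii) Relative entropy:} Under $Q$, draw the $u_i(t)$ independently over $i$ from
\[
\mc N\big(\E_P[a_i'(t)-ra_i(t)\mid\F_t^+],\ (1-r^2)R_i\big).
\]
Under $P$, given $\theta$, all of $y$, and the past of $u$, they are independent Gaussians with the same covariances and with means $a_i'(t)-ra_i(t)$. Therefore
\[
\KL(P\Vert Q)\le\frac1{2\sigma^2(1-r^2)}\sum_{t<N}\sum_i\E\norm{\widetilde a_i'(t)-r\widetilde a_i(t)}^2 .
\]
Write $\widetilde a'-r\widetilde a=(1-r)\widetilde a'+r(\widetilde a'-\widetilde a)$, and use $\norm{z+z'}^2\le(1+r)\norm z^2+(1+1/r)\norm{z'}^2$. This gives
\[
\frac{\norm{\widetilde a'-r\widetilde a}^2}{1-r^2}\le(1-r)\norm{\widetilde a'}^2+\frac r{1-r}\norm{\widetilde a'-\widetilde a}^2 .
\]
Let $X:=\frac1m\sum_{t,i}\E\norm{x(t)-x_i'(t)}^2$. Bound the first term by Lemma~\ref{lem:cost} and the second by (A2). Since $r/(1-r)=m/(4\beta\lambda^2)$ and $2\beta(1-r)\kappa_m=\gamma_m$,
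\begin{equation}\label{eq:klbound}
\frac{2s^2}{m^2}\KL(P\Vert Q)\le2\beta(1-r)\mu\kappa_mJ(\pi')+\frac{\beta r}{1-r}\,\frac{\ell^2X}m=\mu\gamma_mJ(\pi')+\frac{\mu^2}4X .
\end{equation}

\emph{(iii) Conclusion:} Let $h_t:=\E[\nabla F_t(x(t))\mid\F_t^+]$. The decisions of both policies are $\F_t^+$-measurable, so \eqref{eq:sc} gives
\[
J(\pi)-J(\pi')\le\frac1m\sum_{t,i}\E\ip{h_t}{x(t)-x_i'(t)}-\frac\mu2X\le\frac1\mu\sum_t\E\norm{h_t}^2-\frac\mu4X .
\]
By Lemma~\ref{lem:value} and \eqref{eq:klbound}, the right side is at most $B(\pi)/\mu+\gamma_mJ(\pi')$. Take the infimum over $\pi'$. $\square$

\paragraph{Proof of Proposition~\ref{prop:gauss}:}
For fixed data, the likelihoods above are Gaussian in each trajectory. So, given $\F_t$ or $\F_t^+$, the trajectories are independent Gaussians with covariances no larger than their priors. Hence step (ii) of Lemma~\ref{lem:value} still holds with $c=G^2$. Also $\E[\norm{(C_i(x)-C_i(x'))\widetilde\theta_i(t)}^2\mid\F_t^+]\le\ell^2\norm{x-x'}^2$ for $\F_t^+$-measurable $x,x'$. These two facts replace every use of (A2).

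Let $e_t:=G^2\tau_t^2\mathbf 1\{\ell\tau_t>\mu\}$, and note that $L\ge4\mu$. We claim that \eqref{eq:sc} holds with $2e_t/\mu$ added on the right, and that the upper bound in \eqref{eq:smooth} holds with $8e_t$ added. If $\ell\tau_t\le\mu$, then $\mu I\preceq\nabla^2F_t\preceq LI$ and there is nothing to prove. Otherwise, use that $F_t-F(\cdot,0)$ is $G\tau_t$-Lipschitz. The remainder $\Delta:=F_t(x+h)-F_t(x)-\ip{\nabla F_t(x)}h$ satisfies
\[
\frac\mu2\norm h^2-\frac{2e_t}\mu\le\mu\norm h^2-2G\tau_t\norm h\le\Delta\le\frac L4\norm h^2+2G\tau_t\norm h\le\frac L2\norm h^2+\frac{4e_t}L .
\]
The left side gives the first claim. The right side with $h=-\nabla F_t(x)/L$ gives the second.

With $\mc E:=\sum_t\E e_t$, the proof of Lemma~\ref{lem:cost} now yields its bound with $J(\pi)$ replaced by $J(\pi)+2\mc E/\mu+4\mc E/L\le J(\pi)+3\mc E/\mu$. Step (iii) of Theorem~\ref{thm:sep} acquires the term $2\mc E/\mu$. The total addition is $(2+3\gamma_m)\mc E/\mu$. $\square$

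\paragraph{Proof of Theorem~\ref{thm:info}:}
\emph{(i) Upper bound:} Draw a transcript $U$ given $\theta$, independently of the noise. Apply Lemma~\ref{lem:value} to $\pi^{\rm ce}$ with $u(-1)=U$ and no other extra data. The trajectories are independent given $\F_t^+$, because both the density of $U$ and the likelihood \eqref{eq:lik} factorize. Under $Q$, let $U$ be an independent draw from its marginal law. Then $\KL(P\Vert Q)=I(\theta,y;U)=I(\theta;U)$. With $h_t$ as above, \eqref{eq:sc} gives
\[
\sum_t\E[F_t(x(t))-F_t(z_t(U))]\le\frac1{2\mu}\sum_t\E\norm{h_t}^2\le\frac{s^2}{\mu m^2}I(\theta;U).
\]
Hence $J(\pi^{\rm ce})\le\mc I$.

\emph{(ii) Lower bound:} For a deterministic policy $\pi$, its measurements $U=y$ form a transcript by \eqref{eq:lik}. Take $z_t(U)=\frac1m\sum_ix_i(t)$, whose cost is at most $J(\pi)$ by convexity. For any law $\nu$ we have $I(\theta;y)\le\E\,\KL(P_{y\mid\theta}\Vert\nu)$. Let $\nu$ draw $y_i(t)$ from $\mc N(\E[y_i(t)\mid\F_t],R_i)$. Lemma~\ref{lem:cost} with $\F_t^+=\F_t$ gives
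\[
I(\theta;y)\le\frac1{2\sigma^2}\sum_{t,i}\E\norm{\widetilde a_i(t)}^2\le\frac{m^2\mu\kappa_m}{\sigma^2}J(\pi).
\]
Thus $\mc I\le(1+\beta\kappa_m)J^*$.

\emph{(iii) Explicit bound:} Let $\alpha:=s^2/\Gamma^2$ and $S_i:=\log\det(I+\Sigma_i/\alpha)$. Let $U_i$ be $\theta_i$ plus independent $\mc N(0,\alpha I)$ noise, and let $z_t(U)$ minimize $F(\cdot,\E[\theta(t)\mid U])$. Gaussians maximize entropy for a given covariance, so $I(\theta;U)\le\frac12\sum_iS_i$. Comparing with the best linear estimator,
\[
\E\norm{\theta_i-\E[\theta_i\mid U]}^2\le\alpha\operatorname{tr}\big(\Sigma_i(\Sigma_i+\alpha I)^{-1}\big)\le\alpha S_i .
\]
Given $U$, the gradient $\nabla F_t(z_t)=\frac1m\sum_iC_i(z_t)(\theta_i(t)-\E[\theta_i(t)\mid U])$ is an average of independent zero-mean vectors. By \eqref{eq:smooth}, the cost of $z$ is at most $\frac{\Gamma^2\alpha}{2\mu m^2}\sum_iS_i$. Adding the two contributions gives \eqref{eq:logdet}. $\square$

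\paragraph{Proof of Theorem~\ref{thm:learn}:}
Let $M_*$ be the true model. Let $\hat x(t)$ minimize $\hat F_t:=F(\cdot,\hat\theta^{M_*}(t))=\E[F_t\mid\F_t]$. Let $e_t$ and $\hat e_t$ be the distances of $x^*(t)$ and $\hat x(t)$ from $\mc D$.

\emph{(i) Localization:} We claim that $\E e_t^2\le\rho^2/T^2$ and $\E\hat e_t^2\le\rho^2/T^2$. Put $\zeta_t:=\nabla F_t(x^0)=\frac1m\sum_iC_i(x^0)\theta_i(t)$. Strong convexity gives
\[
\mu e_t\le(\norm{\zeta_t}-G_0)_+,\qquad\mu\hat e_t\le(\norm{\E[\zeta_t\mid\F_t]}-G_0)_+ .
\]
By Jensen's inequality, it suffices to show $\E(\norm{\zeta_t}-G_0)_+^2\le G_0^2/T^2$. If $G_0=G$, the left side is zero. In the centered case we use Hoeffding's inequality for vectors \cite[Theorem~3.5]{Pin}: an average of $m$ independent zero-mean vectors of norm at most $G$ exceeds $z$ in norm with probability at most $2e^{-mz^2/(2G^2)}$. Hence
\[
\E(\norm{\zeta_t}-G_0)_+^2\le\int_0^\infty4z\,e^{-m(G_0^2+z^2)/(2G^2)}\,dz=\frac{4G^2}{m(eT)^2}\le\frac{G_0^2}{T^2}.
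\]

\emph{(ii) Optimization error:} Each gradient step contracts the distance to $\hat x(t)$ by the factor $1-1/\kappa$, and projection is nonexpansive. So
\[
\norm{z^{M_*}(t)-\hat x(t)}\le(\rho+\hat e_t)/T+\hat e_t\le\rho/T+2\hat e_t .
\]
By (i) and smoothness,
\begin{equation}\label{eq:opt}
\sum_t\E\big[\hat F_t(z^{M_*}(t))-\hat F_t(\hat x(t))\big]\le\tfrac92L\rho^2 .
\end{equation}

\emph{(iii) Weights:} Fix $t<N$. Let $W_t:=\sum_MW_t^M$, $\alpha_M:=W_t^M/W_t$, and $\delta_M:=x(t)-z^M(t)$. Then $\sum_M\alpha_M\delta_M=0$ and $\norm{\delta_M}\le2\rho$. Since $\norm{\nabla F_t(x(t))}\le L(2\rho+e_t)$, we can write this gradient as $g'+g''$ with $\norm{g'}\le2L\rho$ and $\norm{g''}\le Le_t$.

Put $h_M:=\eta\ip{g'}{\delta_M}$. The choice of $\eta$ gives $|h_M|\le4\eta L\rho^2\le\frac12$ and
\[
\Big(\frac{\eta\mu}2-\frac{\eta^2\bar\sigma^2}{2m}\Big)\norm{\delta_M}^2=4\eta^2L^2\rho^2\norm{\delta_M}^2\ge h_M^2 .
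\]
Given $\theta$ and $\F_t$, the vector $\bar y(t)$ is Gaussian with mean $g'+g''$ and covariance at most $(\bar\sigma^2/m)I$. Using $e^{h-h^2}\le1+h$ for $|h|\le\frac12$,
\[
\E\Big[\frac{W_{t+1}}{W_t}\Bigm|\theta,\F_t\Big]\le e^{2\eta L\rho e_t}\sum_M\alpha_Me^{h_M-h_M^2}\le e^{2\eta L\rho e_t}\sum_M\alpha_M(1+h_M)=e^{2\eta L\rho e_t}.
\]
Since $W_0=1$, Jensen's inequality and (i) give $\E\log W_N\le2\eta L\rho^2$. On the other hand, $W_N\ge W_N^{M_*}$, and \eqref{eq:weights} and \eqref{eq:sc} give
\[
\E\log W_N^{M_*}\ge-\log K+\eta\sum_{t<N}\E\big[F_t(x(t))-F_t(z^{M_*}(t))\big].
\]
Both points are $\F_t$-measurable, so $F_t$ may be replaced by $\hat F_t$. With \eqref{eq:opt},
\[
\sum_{t<N}\E\big[\hat F_t(x(t))-\hat F_t(\hat x(t))\big]\le\frac{\log K}\eta+\frac{13}2L\rho^2 .
\]

\emph{(iv) Conclusion:} For each $t\ge N$, the corresponding term is at most $\frac L2\E(2\rho+\hat e_t)^2\le\frac92L\rho^2$. Since $1/\eta\ge8L\rho^2$, applying \eqref{eq:smooth} to $\hat F_t$ gives
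\[
B=\sum_t\E\norm{\nabla\hat F_t(x(t))}^2\le\frac{2L}\eta(1+H+\log K).
\]
Theorem~\ref{thm:sep} completes the proof. $\square$

\paragraph{Proof of Corollary~\ref{cor:lin}:}
\emph{(i) Bounded decisions suffice:} Let $r_0:=(G/\mu)(1+\sqrt{\kappa mT})$. If some agent plays farther than $r_0$ from $x^0$, that step costs at least $\frac\mu{2m}(r_0-G/\mu)^2=TLG^2/(2\mu^2)$. This is at least the cost of playing $x^0$ at that step and all later ones. So $J^*$ is the infimum over policies whose decisions stay within $r_0$ of $x^0$. After enlarging $r_0$ by a factor two, Algorithm~1 is such a policy.

\emph{(ii) Discretization:} Measure the distance between tuples by the largest spectral norm of the differences of their matrices. Let $\mc M$ be a maximal $\varepsilon$-separated subset of $\mc P$, with $\varepsilon:=(amT)^{-4}$. A volume argument gives $K\le(1+4a/\varepsilon)^d$. Every $M\in\mc P$ has some $M'\in\mc M$ within distance $\varepsilon$.

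Drive both models with the same $\omega$. By \eqref{eq:dyn}, their states differ by at most $2Ta^2\varepsilon$. Their local gradients therefore differ everywhere by at most $\Delta:=2Ta^3\varepsilon$.

\emph{(iii) Continuity:} Fix a policy as in (i). Its loss at each step is at most $2Lr_0^2$. For fixed $\omega$ and fixed decisions, this loss differs between the two models by at most $2r_0\Delta$. By Pinsker's inequality, the two laws of $(\omega,y)$ and the seed are within $\sqrt{mT}\Delta/(2\sigma)$ in total variation. Hence
\[
|J_M(\pi)-J_{M'}(\pi)|\le T\Delta\big(2r_0+Lr_0^2\sqrt{mT}/\sigma\big)\le C/m,
\]
and so $|J_M^*-J_{M'}^*|\le C/m$. Apply Theorem~\ref{thm:learn} to $M'$. $\square$

\paragraph{Proof of Theorem~\ref{thm:lower}:}
The upper bound follows from Theorem~\ref{thm:learn} and \eqref{eq:trivial}. For the lower bound, it suffices to construct one instance for each of its two terms.

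Let $u$ be a uniform random sign and $Z\sim\mc N(0,1)$. Define $\chi(\alpha):=\E(\E[u\mid\alpha u+Z])^2$, which is one minus the minimum mean-square error. By \cite{GWSV}, $\chi'(\alpha)=2\alpha\,\E[\operatorname{Var}(u\mid\alpha u+Z)^2]$. This is positive and continuous for $\alpha>0$. So there is $c_1\in(0,1]$ with $\chi(1+h)\ge\chi(1)+c_1h$ for $h\in[0,1]$.

\emph{(i) The first instance:} Let $k:=K-1\ge2$, and let $e_0,\dots,e_k$ be the standard basis of $\R^{k+1}$. Fix a smooth $\varpi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. On $\R^{k+1}$ put
\[
\phi(\zeta):=c_0\zeta_0\,\varpi(4\norm\zeta^2),\qquad\psi(\zeta):=c_0\,\varpi(\norm\zeta^2).
\]
Choose the absolute constant $c_0\in(0,1]$ so that the gradients and Hessians of $\phi$ and $\psi$ have norm at most $1/4$ in every dimension. Let $\delta:=c_0c_1/(11m)$ and $\epsilon\in(0,1]$. For $x=(\xi,z)\in\R\times\R^{k+1}$ and $\theta=(u,b,h)\in[-1,1]^2\times[0,1]^{k+1}$, every agent has the cost
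\begin{gather*}
f(x,\theta):=\tfrac12\norm x^2+b\xi+u\,g(z)-\epsilon\delta^2\sum_{j=1}^kh_j\,\psi(z/\delta-3e_j),\\
g(z):=z_0+\delta^2\sum_{j=1}^k\phi(z/\delta-3e_j).
\end{gather*}
The $u_i(t)$ are independent signs, $b_i(0)=0$, $b_i(t+1)=u_i(t)$, and $h(0)=e_0$. In model $j\ge1$ we set $h(t+1)=h_0(t)(e_0+e_j)$, and in model $0$ we set $h(t+1)=h_0(t)e_0$. These $K$ models have the form \eqref{eq:dyn} and differ only in $A$.

Define the cores $\mc B_j:=\{\norm{z/\delta-3e_j}\le1\}$ and the shells $\mc S_j:=\{1<\norm{z/\delta-3e_j}<2\}$. They are pairwise disjoint and avoid a neighborhood of the origin. It follows that (A1)--(A3) hold with the stated constants and that the models are centered.

\emph{(ii) Reduction to a static problem:} Fix a model $j$ and a policy, and let $\bar u(t):=\frac1m\sum_iu_i(t)$. The term $\bar u(t)g(z_i(t))$ has mean zero, because $\bar u(t)$ is independent of $\F_t$. Before time $t+1$, the sign $u_i(t)$ is observed only through $u_i(t)\nabla g(z_i(t))$ plus standard Gaussian noise. These observations are independent across agents given $\F_t$. Therefore
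\[
\frac1m\sum_i\E\big[\tfrac12\xi_i(t+1)^2+\bar u(t)\xi_i(t+1)\big]\ge-\tfrac12\E\big(\E[\bar u(t)\mid\F_{t+1}]\big)^2=-\frac1{2m^2}\sum_i\E\chi\big(\norm{\nabla g(z_i(t))}\big),
\]
with equality for $\xi_i(t+1)=-\E[\bar u(t)\mid\F_{t+1}]$.

After this minimization, the cost is a constant plus a sum of expectations of fixed functions of the individual $z_i(t)$. A policy that knows $j$ can minimize all of them at once. Keeping only the times $1\le t\le T-2$, the regret $\mc R_j:=J_j(\pi)-J_j^*$ satisfies
\begin{equation}\label{eq:static}
\mc R_j\ge\frac1m\sum_{t=1}^{T-2}\sum_i\E_j\big[q_j(z_i(t))-\min q_j\big],
\end{equation}
where
\[
q_0(z):=\tfrac12\norm z^2-\frac{\chi(\norm{\nabla g(z)})}{2m},\qquad q_j(z):=q_0(z)-\epsilon\delta^2\psi(z/\delta-3e_j)\quad(j\ge1).
\]

\emph{(iii) Gaps:} Outside the cores, $\nabla g=e_0$, so $q_0\ge-\chi(1)/(2m)$. At the center $3\delta e_j$ of a core, $\nabla g=(1+c_0\delta)e_0$, so
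\[
q_0(3\delta e_j)\le-\frac{\chi(1)}{2m}+\frac92\delta^2-\frac{c_1c_0\delta}{2m}=-\frac{\chi(1)}{2m}-\delta^2 .
\]
By symmetry, $q_0$ attains its minimum $q_*$ in every core, and $q_0\ge q_*+\delta^2$ outside the cores. For $j\ge1$, it follows that $\min q_j=q_*-c_0\epsilon\delta^2$ and that $q_j\ge q_*$ outside $\mc B_j$.

Among the $m(T-2)$ decisions in \eqref{eq:static}, let $n_j$ be the number in $\mc S_j$ and let $\nu_j$ be the fraction in $\mc B_j$. Then
\[
\mc R_0\ge\frac{\delta^2}m\sum_{j=1}^k\E_0n_j,\qquad\mc R_j\ge c_0\epsilon\delta^2(T-2)(1-\E_j\nu_j).
\]

\emph{(iv) Change of measure:} Let $P_j$ be the law, under model $j$, of the signs, the seed, and the measurements up to time $T-2$. Given the signs, the gradients of models $0$ and $j$ differ only for $t\ge1$ and on $\mc S_j$, and there by at most $\epsilon\delta/4$. Hence
\[
\frac1k\sum_{j=1}^k\KL(P_0\Vert P_j)\le\frac{\epsilon^2\delta^2}{32k}\sum_{j=1}^k\E_0n_j\le\frac{\epsilon^2m\,\mc R_0}{32k}.
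\]
Suppose that $\mc R_0\le4k/(m\epsilon^2)$. Then Pinsker's inequality and $\sum_j\nu_j\le1$ give $\frac1k\sum_j\E_j\nu_j\le\frac1k+\frac14\le\frac34$. In either case,
\[
\max_j\mc R_j\ge\min\Big\{\frac{4k}{m\epsilon^2},\ \frac{c_0\epsilon\delta^2(T-2)}4\Big\}.
\]
The choice $\epsilon:=\min\{1,(Km/T)^{1/3}\}$ gives the first term of the lower bound.

\emph{(v) The second instance:} Now let $k:=\min\{T-1,\lfloor\log_2K\rfloor\}$ and $n=1$. Let $\Theta_i$ be the unit $\ell_1$ ball of $\R^{k+1}$, and let $f(x,\theta):=\frac12x^2+x\,\mathbf 1^\top\theta$. Let $w_i=0$ and $\theta_i(0)=u_ie_0$, with independent signs $u_i$. For $\varsigma\in\{\pm1\}^k$, define $A$ by $Ae_{l-1}=\varsigma_le_l$ for $1\le l\le k$, and $Ae_k=0$. These at most $K$ models are centered, and $\mathbf 1^\top\theta_i(t)=u_i\varsigma_1\cdots\varsigma_t$ for $t\le k$.

Draw $\varsigma$ uniformly. Then $\varsigma_t$ is independent of $\F_t$, the $u_i$, and the earlier signs. So the linear term of $F_t$ has mean zero at every decision, and every policy has $\frac1m\sum_{t,i}\E F_t(x_i(t))\ge0$ on average over $\varsigma$.

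A policy that knows $\varsigma$ can play $-\varsigma_1\cdots\varsigma_t\,\E[\frac1m\sum_iu_i\mid\F_1]$ for $1\le t\le k$, and $0$ otherwise. For this policy the same sum equals $-k\chi(1)/(2m)$. Hence some $\varsigma$ has regret at least $k\chi(1)/(2m)$, which gives the second term. $\square$

\end{document}
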